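# Three Evaluations Give Student Confidence Intervals for Convex Functionals in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cheap Bootstrap gives a Student interval from one resample, but it needs an asymptotically normal estimator. Optimal values and other convex functionals violate this requirement at ties and in high dimension. We study an interval that evaluates the functional three times: at the empirical distribution and at two signed combinations of its halves. At every confidence level above 5/6, Student's critical value gives asymptotically valid coverage with no correction term. The data are i.i.d., and the functional is a supremum of countably many expectations whose standardized integrands are uniformly square integrable. Validity is uniform over all such problems, with no restriction on smoothness, dimension or complexity. At regular points the length has the same limit law as that of the Cheap Bootstrap. We also show that negative weights are necessary, and that a variant with more evaluations approaches the length of the normal interval at regular points.

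## 1 Introduction

The Cheap Bootstrap of Lam (2022) is designed for models that are costly to refit. When an estimate and its resampled versions are asymptotically normal, their centered errors are asymptotically independent. A single resample then yields a pivot with a Student distribution.

Many costly quantities are optimal values, of the form
$$\psi(P)=\sup_{g\in\mathcal G}Pg,\qquad Pg=\int g\,dP, \tag{1}$$
or its negative. Examples are the value of a stochastic program, the best accuracy in a class of predictors, the largest of many means, and any finite convex function of a mean vector. Normality can fail here for two reasons. Near a tie, $\psi$ is not approximately linear. When $\mathcal G$ is large, the estimate overfits and the empirical process need not be close to any Gaussian process. A user who only sees values of $\psi$ has little means of ruling out either problem.

We show that one additional evaluation handles both. Let $\hat P_n$ be the empirical distribution, and let $\hat P',\hat P''$ be those of the two halves of the sample. With $t=t_{1,1-\alpha/2}$, compute
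$$U=\max_\pm\ \psi\Big(\frac{1\pm t}{2}\hat P'+\frac{1\mp t}{2}\hat P''\Big)\quad\text{and report}\quad\big[\,2\psi(\hat P_n)-U,\ U\,\big]. \tag{2}$$
For $\alpha<1/6$, the coverage is at least $1-\alpha-o(1)$, uniformly over all $P$ and countable $\mathcal G$ whose standardized members share a modulus of square integrability. For linear $\psi$, (2) is Student's interval from two batch means, so its constant cannot be lowered. Thus linear functionals are asymptotically least favorable in the whole class (1).

The proof has two parts. For Gaussian data, rotating the estimation error and the resampling error into each other turns miscoverage into the measure of a subset of a sphere. Convexity splits this subset into at most two pieces of small diameter, and the isodiametric inequality gives Student's constant. For general data no Gaussian approximation is available. We replace it by a one-sided comparison with a Gaussian vector plus an independent nonnegative vector that represents overfitting. The signed weights magnify this second vector enough to pay for the bias it causes.

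**Related work.** The bootstrap fails at points of nondifferentiability (Dümbgen 1993; Fang and Santos 2019). These papers repair it by rescaling or by estimating a directional derivative. Hong and Li (2018) use finite differences and obtain uniform validity for certain convex Lipschitz maps. Our evaluations are also finite differences. Their theory, however, starts from a limit law for the underlying estimator and uses a step that depends on $n$. High-dimensional bootstrap theory allows $d$ means when $\log d$ is at most a small power of $n$ (Chernozhukov, Chetverikov and Kato 2017). Later work on the Cheap Bootstrap treats growing dimension, optimal length and higher-order accuracy for asymptotically normal estimators (Lam and Liu 2023; He and Lam 2024; He, Lam and Yan 2026). The HulC uses few fits but needs control of the median bias (Kuchibhotla, Balakrishnan and Wasserman 2024).

When optimizers or individual losses are accessible, optimal values can be bounded by batching and held-out evaluation (Mak, Morton and Wood 1999), by concentration inequalities (Guigues, Juditsky and Nemirovski 2017), or by smoothing under a margin condition (Whitehouse et al. 2025). We use values of $\psi$ only. The idea that one signed refit can bound overfitting appears in the maximum discrepancy penalty of Bartlett, Boucheron and Lugosi (2002) and in the wild refitting of Wainwright (2025). Their bounds contain explicit deviation terms. To our knowledge, no earlier result gives the exact Student constant for convex functionals, even for Gaussian data.

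Section 2 states the main theorem and compares it with other bootstraps. Section 3 gives the proof and studies length. Section 4 allows any number of resamples. The Appendix proves the Gaussian comparison.

## 2 Antithetic Cheap Bootstrap Confidence Intervals

Let $X_1,\dots,X_n$ be i.i.d. from $P$. Formula (1) also defines $\psi(Q)$ for $Q=\sum_iw_i\delta_{X_i}$ with real weights summing to one. We assume that these values can be computed. Fix a function $m$ with $m(M)\to0$ as $M\to\infty$.

**Assumption 1.** The class $\mathcal G\subset L^2(P)$ is countable and $\psi(P)<\infty$. For each $g\in\mathcal G$ of positive variance, $y=(g-Pg)/\mathrm{sd}_P(g)$ satisfies $P[y^2I(|y|>M)]\le m(M)$ for all $M$.

A common bound on the kurtoses suffices. For example, the assumption holds for the accuracy of any countable class of classifiers whose accuracies lie in a fixed compact subset of $(0,1)$. It concerns one $g$ at a time and does not restrict the complexity of $\mathcal G$.

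Our $B$ resamples are balanced half-samples, as in McCarthy (1969). Let $H$ be the smallest power of two above $B$. Discarding fewer than $H$ observations, assume that $H$ divides $n$, and split the sample into $H$ equal groups independently of the data. Take a Hadamard matrix of order $H$ whose row $0$ consists of ones. Let $s_{bi}\in\{\pm1\}$ be its entry in row $b$ and in the column of the group containing $i$. For $b=1,\dots,B$, let $P_n^{*b}$ be the empirical distribution of $\{X_i:s_{bi}=1\}$.

Write $\hat\psi_n=\psi(\hat P_n)$ and $t=t_{B,1-\alpha/2}$. For a fixed step $\lambda$, put
$$D_b=\frac1\lambda\Big[\max_\pm\psi\big(\hat P_n\pm\lambda(P_n^{*b}-\hat P_n)\big)-\hat\psi_n\Big],\qquad S^2=\frac1B\sum_{b=1}^BD_b^2 .$$
Convexity gives $D_b\ge0$. The interval is
$$\mathcal I=[\hat\psi_n-tS,\ \hat\psi_n+tS].$$
It uses $2B+1$ evaluations. If one of them is infinite, we report $\mathbb R$. For $B=1$ and $\lambda=t$, this is (2).

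**Theorem 1 (Uniform validity with Student's constant).** *Suppose that*
$$\lambda\ge t,\qquad \arctan\frac{\sqrt B}{t}+\arctan\frac{\sqrt B}{\lambda}<\frac\pi6,\qquad t\Big(1-\frac1\lambda\Big)>2\sqrt B. \tag{3}$$
*There is a sequence $\epsilon_n\to0$, depending only on $\alpha,B,\lambda,m$, such that*
$$\mathbb P(\psi(P)\in\mathcal I)\ge1-\alpha-\epsilon_n$$
*for every sample space and every $(P,\mathcal G)$ satisfying Assumption 1.*

For $B=1$ and $\lambda=t$, condition (3) says exactly that $\alpha<1/6$. In general it holds for all large $\lambda$ when $t>2\sqrt B$. This includes $B=2$, $\lambda=7$ at the 95% level, and $B\le4$ at the 99% level.

For Gaussian data there is no error term.

**Corollary 1.** *Let $X_1,X_2$ be independent $N(\theta,\Sigma)$ vectors in $\mathbb R^d$, with average $\bar X$. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, $\alpha<1/6$, and $U=\max_\pm\varphi(\bar X\pm t_{1,1-\alpha/2}(X_1-X_2)/2)$. Then*
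$$\mathbb P\big(2\varphi(\bar X)-U\le\varphi(\theta)\le U\big)\ge1-\alpha .$$

*Proof.* The function $\varphi$ is a supremum of countably many affine functions. Apply Theorem 1 to $n$ observations from $N(\theta,n\Sigma/2)$. The two half-sample means have the law of $(X_1,X_2)$, so the coverage does not depend on $n$. Let $n\to\infty$. ∎

### 2.1 Comparisons with Established Bootstrap Methods

The original Cheap Bootstrap already fails in dimension one. Take $X\sim N(1/n,1)$, $\psi(P)=\max(EX,0)$ and $B=1$. The sample mean and the resample mean are both negative with probability tending to $3/8$. The interval is then $\{0\}$ and misses $\psi(P)$, whatever the critical value.

The next result explains the remaining features of Theorem 1. Part (i) applies to the usual bootstrap, subsampling, batching and the jackknife, with any number of evaluations.

**Proposition 1.** *For (i) and (ii), fix $n$ and let $P$ be uniform on $\{\pm1\}^d$. Consider a procedure that sees the data and learns about $\psi$ only by evaluating it at reweightings of the data. Write $\theta_j(Q)$ for the $j$th coordinate mean of $Q$.*

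*(i) Suppose that the weights are nonnegative, and that the coverage is at least $\beta>0$ for $\psi=c(\max_j\theta_j-1)$, for all $c>0$ and all $d$. Then for large $d$ the interval returned for $\psi\equiv0$ has infinite expected length.*

*(ii) The same holds with arbitrary signed weights if these functionals are replaced by the nonconvex, piecewise linear functionals $c\min(0,\max_j\theta_j-1)$.*

*(iii) Let $B=1$, and replace the half-sample in $\mathcal I$ by an ordinary bootstrap resample. For any fixed $t$ and $\lambda$, the worst-case miscoverage over classes with kurtoses at most $16$ is at least $e^{-2}-o(1)$.*

*Proof.* For large $d$, with probability at least $1-\beta/2$, all $2^n$ sign patterns occur among the columns of the data matrix. Then $\max_j\theta_j(Q)=\sum_i|w_i|$, so every evaluation in (i) or (ii) returns $0$. The true value is $-c$. Hence the interval returned for $\psi\equiv0$ contains each negative number with probability at least $\beta/2$. Fubini's theorem proves (i) and (ii).

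For (iii), let $X=(V,V')$, where $V$ is uniform on $\{1,\dots,n^8\}$ and $V'$ is an independent random sign. Take $g_j=I(V=j)+n^{-2}V'$ for $j\le n^7$. These functions have kurtosis at most $16$, and $\psi(P)=n^{-8}$. With probability tending to $e^{-2}$, exactly one observation has $V\le n^7$ and it is resampled exactly once. All three evaluations then equal $n^{-1}+O(n^{-2})$, and the interval misses. ∎

## 3 Theory of the Antithetic Cheap Bootstrap

Throughout this section, put
$$r=\frac t{\sqrt B}=\cot\eta,\qquad R=\frac\lambda{\sqrt B}=\cot\zeta,\qquad\kappa=1+\frac Rr ,$$
with $\eta,\zeta\in(0,\pi/2)$. Condition (3) gives $\eta+\zeta<\pi/6$ and $R\ge r>\sqrt3$.

### 3.1 A Lemma on the Sphere

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^{B+1}$. A cap of angular radius $\eta$ has measure $\mathbb P(t_B\ge t)=\alpha/2$. We use the spherical isodiametric inequality: a set of angular diameter at most $2\beta<\pi$ has measure at most that of a cap of radius $\beta$ (see Böröczky and Sagmeister 2020).

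For a unit vector $e$, write
$$\|\nu\|_e=|\nu-\langle\nu,e\rangle e|,\qquad h_e(\nu)=\langle\nu,e\rangle+R\|\nu\|_e .$$

**Lemma 1.** *There is a function $\epsilon(\delta)$, depending only on $B,t,\lambda$ and tending to $0$ as $\delta\downarrow0$, with the following property. Let $E$ be a Borel subset of the sphere. Suppose that each $e\in E$ carries numbers $v_e\in\mathbb R$ and $\omega_e\le1$, and a vector $\nu_e$ with $\langle\nu_e,e\rangle=1$, such that*
$$h_e(\nu_{e'})\le1+\frac Rr\,\omega_{e'}+\delta\qquad\text{whenever }e,e'\in E,\ v_e\le v_{e'}. \tag{4}$$
*Then $\mu(E)\le\alpha+\epsilon(\delta)$. If, in addition, some unit vector $e^\circ$ satisfies*
$$\langle\nu_e,e^\circ\rangle+\sqrt3\,\|\nu_e\|_{e^\circ}\le1-\omega_e+\delta\qquad\text{for all }e\in E, \tag{5}$$
*then $\mu(E)\le\alpha/2+\epsilon(\delta)$.*

*Proof.* We first prove a statement about pairs. Let $\beta\ge0$ and $2\beta+\zeta\le\pi/2$. If $\langle\nu,e'\rangle=1$, and both $h_e(\nu)$ and $h_{e'}(\nu)$ are at most $1+R\tan\beta$, then
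$$\angle(e,e')\le2\beta\quad\text{or}\quad\angle(e,e')\ge\pi-2\beta-2\zeta. \tag{6}$$
Let $\phi=\angle(\nu,e)$ and $\phi'=\angle(\nu,e')$, so that $|\nu|=1/\cos\phi'$. The bound at $e'$ gives $\phi'\le\beta$. The bound at $e$ gives the first inequality in
$$\sin(\phi+\zeta)\cos\beta\le\sin(\beta+\zeta)\cos\phi'\le\sin(2\beta-\phi'+\zeta)\cos\beta .$$
The second holds because its two sides differ by $\sin(\beta-\phi')\cos(2\beta+\zeta)\ge0$. Therefore $\phi\le2\beta-\phi'$ or $\phi\ge\pi-2\beta-2\zeta+\phi'$. The triangle inequality gives (6).

Define $\beta$ by $\tan\beta=1/r+\delta/R$. Then $\beta\to\eta$ as $\delta\downarrow0$, and we may assume $\beta+\zeta<\pi/6$. By (4) and (6), two points of $E$ are either *close*, at angle at most $2\beta$, or at angle greater than $2\pi/3$. Since $4\beta<2\pi/3$, closeness is an equivalence relation.

There are at most two classes. Otherwise three unit vectors would have pairwise inner products below $-1/2$, and their sum would have negative squared length. Each class has diameter at most $2\beta$, so the isodiametric inequality proves the first assertion.

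Now assume (5), and consider $e\in E$ with $\angle(e,e^\circ)\le2\pi/3$. The point $w=(e+e^\circ)/(1+\langle e,e^\circ\rangle)$ lies in the tangent hyperplanes at both $e$ and $e^\circ$, within distance $\sqrt3$ of each. Thus
$$1-\sqrt3\,\|\nu_e\|_e\le\langle\nu_e,w\rangle\le1-\omega_e+\delta .$$
Also $\|\nu_e\|_e\le\omega_e/r+\delta/R$, by (4). Hence $\omega_e\le2\delta/(1-\sqrt3/r)$.

For two such points, (4) allows us to apply (6) with $\beta=O(\delta)$. Within each class they therefore form a set of diameter $O(\delta)$, whose measure tends to zero. All other points of $E$ are at angle less than $\pi/3$ from $-e^\circ$, so they belong to a single class. This proves the second assertion. ∎

### 3.2 A Gaussian Comparison in Any Dimension

It suffices to bound miscoverage for finite $\mathcal G$, uniformly in its size. Indeed, along finite subclasses increasing to $\mathcal G$, the target and all the evaluations converge. Miscoverage is a strict inequality between continuous functions of these finite values, so Fatou's lemma transfers the bound.

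Let $\mathcal G=\{g_1,\dots,g_d\}$ with $Pg_1=\psi(P)$. Define
$$Y_i=(g_j(X_i)-Pg_j)_{j\le d},\qquad c_j=\sqrt n\,(\psi(P)-Pg_j),\qquad f(x)=\max_j(x_j-c_j),$$
and $Z_b=n^{-1/2}\sum_is_{bi}Y_i$ for $b=0,\dots,B$. Then $c_j\ge c_1=0$, and $f$ is convex and coordinatewise nondecreasing. Writing $u\cdot Z=\sum_{b\ge1}u_bZ_b$, we have
$$\sqrt n\Big[\psi\Big(\hat P_n+\sum_bu_b(P_n^{*b}-\hat P_n)\Big)-\psi(P)\Big]=f(Z_0+u\cdot Z).$$
In the coverage proofs, $D_b$ and $S$ are also multiplied by $\sqrt n$. Inequalities and positive parts of vectors are taken coordinatewise.

**Proposition 2 (Gaussian comparison).** *Fix $\delta\in(0,1)$, $\lambda\ge1$ and $0<\Lambda<(1+\lambda)/2$. Under Assumption 1, for $n\ge n_0(\delta,\lambda,\Lambda,B,m)$, one can construct jointly with the sample:*

- *i.i.d. centered Gaussian vectors $W_0,\dots,W_B\in\mathbb R^d$, with coordinate standard deviations $\sigma_j$;*
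- *nonnegative random vectors $A,A_b^\pm$, jointly independent of $(W_0,\dots,W_B)$, with $(A_b^++A_b^-)/2\ge\Lambda A$ for $b=1,\dots,B$;*
- *a constant $v_*\ge0$.*

*With $\tau_j=\sigma_j+c_j+v_*$, the following hold together with probability at least $1-\delta$:*

*(a) $f(Z_0)_+\ge v_*$.*

*(b) $f(Z_0)\le f(W_0+A+\delta\tau)$.*

*(c) $f(Z_0\pm\lambda Z_b)\ge f(W_0\pm\lambda W_b+A_b^\pm-\delta\tau)$ for $b\ge1$.*

*(d) $\max_{|u|\le\sqrt3}f(Z_0+u\cdot Z)\ge\max_{|u|\le\sqrt3}f(W_0+u\cdot W-\delta\tau)$.*

*(e) $|Z_{b1}-W_{b1}|\le\delta\sigma_1$ for $b\ge0$.*

The proof is in the Appendix. The vector $A$ bounds the overfitting and need not be small. The two evaluations in a pair see different parts of it, and the next lemma recombines these parts. Put
$$U_b=\max_\pm f(W_0\pm\lambda W_b+A_b^\pm-\delta\tau),\qquad\bar U_b=\max_\pm f(W_0\pm\lambda W_b+\Lambda A-\delta\tau).$$

**Lemma 2.** *Condition on $W_0$, $A$ and the $A_b^\pm$. For every convex, coordinatewise nondecreasing $\Phi:\mathbb R^B\to\mathbb R$,*
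$$\mathbb P\big(\Phi(U_1,\dots,U_B)\le0\big)\le\mathbb P\big(\Phi(\bar U_1,\dots,\bar U_B)\le0\big).$$

*Proof.* The first event says that $(W_1,\dots,W_B)$ lies in a closed convex set $K$. A centered Gaussian measure is symmetric and log-concave, so it gives $(K-K)/2$ at least the mass of $K$.

The vector $W_0\pm\lambda(w'-w'')/2+\Lambda A$ is at most the midpoint of $W_0\pm\lambda w'+A_b^\pm$ and $W_0\mp\lambda w''+A_b^\mp$. Viewing $U_b$ and $\bar U_b$ as functions of $W_b$, we get
$$\bar U_b\Big(\frac{w'-w''}2\Big)\le\frac{U_b(w')+U_b(w'')}2 .$$
Hence the second event holds on $(K-K)/2$. ∎

### 3.3 Uniform Validity

*Proof of Theorem 1.* By the last condition in (3), we can fix $\Lambda<(1+\lambda)/2$ with
$$a:=\frac{\Lambda-1}{\sqrt B}-\frac\lambda t>0 .$$
Apply Proposition 2 with a small $\delta$, and discard the event on which (a)–(e) fail. Constants $C$ below depend only on $B,t,\lambda,\Lambda$.

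Let $\gamma_j=(W_{0j},\dots,W_{Bj})$ and $e_0=(1,0,\dots,0)$. For a unit vector $e$, put
$$v_e=\max_j\big(\langle\gamma_j,e\rangle+A_j-c_j+\delta\tau_j\big).$$
Let $j(e)$ be the least maximizer and $p_e=\langle\gamma_{j(e)},e\rangle$. Let $E'$ be the set of $e$ such that $v_e>0$, $v_e\ge v_*$ and
$$h_e(\gamma_j)+(\kappa+a)A_j-c_j-\delta\tau_j\le\kappa v_e\qquad\text{for all }j. \tag{7}$$

*Step 1: the interval lies above the target.* Suppose $f(Z_0)>tS$, and write $v=v_{e_0}$. By (a) and (b), $v\ge f(Z_0)>0$ and $v\ge v_*$. By (c), $(U_b-v)_+\le\lambda D_b$, so
$$\Big(\sum_b(U_b-v)_+^2\Big)^{1/2}\le\frac{\lambda v}r .$$
By Lemma 2, replacing $U_b$ by $\bar U_b$ can only increase the conditional probability of this inequality. We claim that the resulting inequality implies (7) at $e_0$.

Fix $j$. We have
$$W_{0j}+\lambda|W_{bj}|+\Lambda A_j-c_j-\delta\tau_j\le v+(\bar U_b-v)_+,\qquad W_{0j}+A_j-c_j-\delta\tau_j\le v .$$
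Choose $u\ge0$ with $|u|=R$ and $\sum_bu_b|W_{bj}|=R\|\gamma_j\|_{e_0}$. Then $\vartheta=\sum_bu_b/\lambda$ lies in $[B^{-1/2},1]$. Add the inequalities of the first kind with weights $u_b/\lambda$, and the last one with weight $1-\vartheta$. The coefficient of $A_j$ is $1+\vartheta(\Lambda-1)\ge\kappa+a$. By Cauchy–Schwarz, the right side is at most $\kappa v$. This proves the claim, so this type of miscoverage contributes at most $\mathbb P(e_0\in E')$.

*Step 2: removing degenerate points.* Let $e,e'\in E'$ with $v_e\le v_{e'}$, and let $j=j(e')$. Substituting the definition of $v_{e'}$ in (7) gives
$$h_e(\gamma_j)\le\kappa p_{e'}-(\kappa-1)c_j-aA_j+(\kappa+1)\delta\tau_j. \tag{8}$$
Put $E=\{e\in E':p_e>\sqrt\delta\,\tau_{j(e)}\}$.

Suppose $e_0\in E'\setminus E$ and $j=j(e_0)$. Taking $e=e'=e_0$ in (8) shows that $\|\gamma_j\|_{e_0}$, $c_j$ and $A_j$ are at most $C\sqrt\delta\,\tau_j$. The same then holds for $v$ and for $v_*\le v$. Since $v>0$, we have $\tau_j>0$, and for small $\delta$ we get $\sigma_j\ge\tau_j/2$. Consequently $|W_{1j}|\le C\sqrt\delta\,\sigma_j$ with $\sigma_j>0$. The index $j(e_0)$ is independent of $W_1$, so
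$$\mathbb P(e_0\in E'\setminus E)\le C\sqrt\delta .$$

For $e\in E$, define
$$\nu_e=\gamma_{j(e)}/p_e,\qquad\omega_e=1-c_{j(e)}/p_e .$$
Dividing (8) by $p_{e'}$ gives (4), with $(\kappa+1)\sqrt\delta$ in place of $\delta$.

*Step 3: the interval lies below the target.* Suppose $f(Z_0)+tS<0$. If $|u|\le r$, then $\sum_b|u_b|\le t\le\lambda$, so convexity gives
$$f(Z_0+u\cdot Z)\le f(Z_0)+\sum_b|u_b|D_b\le f(Z_0)+tS<0 .$$
By (d), the vector $e=e_0$ satisfies
$$\langle\gamma_j,e\rangle+\sqrt3\,\|\gamma_j\|_e\le c_j+\delta\tau_j\qquad\text{for all }j. \tag{9}$$
Since $f(x)\ge x_1$, property (e) shows that $\sigma_1>0$ and $\langle\gamma_1,e_0\rangle+r\|\gamma_1\|_{e_0}\le C\delta\sigma_1$.

Let $E^-$ be the set of unit vectors that satisfy (9) and $\langle\gamma_1,e\rangle+r\|\gamma_1\|_e<0$. The density of $W_{01}/\sigma_1$ is bounded, so this type of miscoverage contributes at most $\mathbb P(e_0\in E^-)+C\delta$.

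*Step 4: rotation.* The set $E^-$ lies in a cap of radius $\eta$, so $\mu(E^-)\le\alpha/2$. If it contains a point $e^\circ$, then dividing (9) at $e^\circ$, with $j=j(e)$, by $p_e$ gives (5) with $\sqrt\delta$ in place of $\delta$. Whether or not $E^-$ is empty, Lemma 1 yields
$$\mu(E)+\mu(E^-)\le\alpha+\epsilon\big((\kappa+1)\sqrt\delta\big).$$

Given $A$, the joint law of the $\gamma_j$ is invariant under a common rotation of $\mathbb R^{B+1}$, and the sets $E,E^-$ rotate with them. Therefore
$$\mathbb P(e_0\in E)+\mathbb P(e_0\in E^-)=\mathbb E\big[\mu(E)+\mu(E^-)\big].$$
For $n\ge n_0$, the miscoverage is thus at most $\alpha+\epsilon((\kappa+1)\sqrt\delta)+C\sqrt\delta$, uniformly in $(P,\mathcal G)$. Since $\delta$ is arbitrary, the theorem follows. ∎

### 3.4 Interval Tightness

Let $\xi_0,\xi_1,\dots$ be i.i.d. standard normal, and return to the original scale of $D_b$.

**Proposition 3.** *(i) Whenever $\hat\psi_n$ is finite, $D_b\le\sup_g|(P_n^{*b}-\hat P_n)g|$. The mean of this bound is at most $\mathbb E\sup_g|(\hat P_{n/2}-P)g|$, for every $\lambda$.*

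*(ii) Fix $(P,\mathcal G)$. Suppose that some $g_0$ with variance $\sigma^2\in(0,\infty)$ satisfies $\psi(Q)-\psi(P)=(Q-P)g_0+o_p(n^{-1/2})$ at the $2B+1$ evaluation points. Then*
$$\sqrt n\,(\hat\psi_n-\psi(P),D_1,\dots,D_B)\Rightarrow\sigma(\xi_0,|\xi_1|,\dots,|\xi_B|).$$
*In particular, the coverage of $\mathcal I$ tends to $1-\alpha$, and $\sqrt n\,tS\Rightarrow t\sigma\sqrt{\chi_B^2/B}$.*

*Proof.* Part (i) follows from (1), because $P_n^{*b}-\hat P_n$ is half the difference of two half-sample empirical distributions. Part (ii) follows from the central limit theorem for the $H$ group means of $g_0$ and the orthogonality of the Hadamard rows. ∎

We call $P$ a *regular point* if (ii) applies. By the functional delta method, this is so when $\mathcal G$ is Donsker and $\psi$ has a nondegenerate Hadamard derivative. The limit law of the length is then that of the Cheap Bootstrap with $B$ resamples. At other points, part (i) controls the length by the uniform estimation error over $\mathcal G$.

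## 4 Using More Resamples

At a given confidence level, condition (3) limits $B$. We can remove this limit by using an order statistic and a slightly larger critical value.

Fix $1\le k\le B$. Let $D_{(k)}$ and $\xi_{(k)}$ be the $k$th smallest of $D_1,\dots,D_B$ and of $|\xi_1|,\dots,|\xi_B|$. Define $q$ by $\mathbb P(|\xi_0|>q\,\xi_{(k)})=\alpha$.

**Theorem 2.** *If $q\ge2$ and $\lambda>2q$, then*
$$\hat\psi_n\pm\frac{q}{1-2q/\lambda}\,D_{(k)}$$
*has coverage at least $1-\alpha-\epsilon_n$ for every $(P,\mathcal G)$ satisfying Assumption 1. Here $\epsilon_n\to0$ depends only on $\alpha,B,k,\lambda,m$.*

Take $k=\lceil B/2\rceil$ and $\alpha<1/6$. As $B\to\infty$, we have $q\to z_{1-\alpha/2}/z_{3/4}>2$ and $q\,\mathbb E\xi_{(k)}\to z_{1-\alpha/2}$. So for every $\varepsilon>0$, some fixed $B$ and $\lambda$ make the mean of the limiting length at most $1+\varepsilon$ times that of the normal interval, at all regular points.

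The proof uses the S-inequality of Latała and Oleszkiewicz (1999). Write $\Psi(x)=\mathbb P(|\xi_0|\le x)$. If a centered Gaussian measure gives mass $\Psi(x)$ to a closed symmetric convex set $K$, then it gives $\vartheta K$ mass at most $\Psi(\vartheta x)$ for $0<\vartheta\le1$.

*Proof.* In this proof set $\kappa=\lambda/q-1>1$. Fix $\Lambda\in(\kappa,(1+\lambda)/2)$, and take $\delta$ so small that $\kappa_\delta=(\kappa+\delta)/(1-\delta)<\Lambda$. Apply Proposition 2 and define
$$N=\max_j\big(|W_{0j}|+A_j-c_j+\delta\tau_j\big),\qquad\beta_j=N+c_j-A_j-\delta\tau_j\ge|W_{0j}| .$$
By (a), (b) and (e), $N\ge\max(|f(Z_0)|,v_*)$. By (c), miscoverage then implies $N>0$ and $U_b\le\kappa N$ for at least $k$ values of $b$.

Condition on $W_0$, $A$ and the $A_b^\pm$, with $N>0$ and $N\ge v_*$. The events $\{U_b\le\kappa N\}$ are independent. By Lemma 2, each has probability at most that of $\{\bar U_b\le\kappa N\}$.

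Since $\tau_j\le\sigma_j+N+c_j$, we have $N+c_j\le(\beta_j+A_j+\delta\sigma_j)/(1-\delta)$. Hence $\bar U_b\le\kappa N$ implies, for all $j$,
$$\lambda|W_{bj}|\le\beta_j+\kappa N+c_j+\delta\tau_j-\Lambda A_j\le(1+\kappa_\delta)\beta_j+C\delta\sigma_j-(\Lambda-\kappa_\delta)A_j. \tag{10}$$

If $N$ is attained at a coordinate with $\sigma_j=0$, then $\beta_j=0$. In that case (10) forces $A_j=0$ and then $N=0$, which is excluded. So we may assume $N=N'$, where $N'$ is the maximum over the coordinates with $\sigma_j>0$.

Given $A$, the variable $N'$ has a continuous distribution function $F$. Define $G$ by $\Psi(G)=F(N')$, so that $G$ has the law of $|\xi_0|$. On $\{N=N'\}$, the box $K=\{x:|x_j|\le\beta_j\text{ for all }j\}$ has Gaussian mass $\Psi(G)$. Comparing $K$ with its $j$th slab gives $\sigma_j\le\beta_j/G$. Thus (10) places $W_b$ in $\vartheta K$, where
$$\vartheta=\frac{1+\kappa_\delta+C\delta/G}{\lambda}.$$
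Outside an event of probability $O(\delta)$ we have $\vartheta\le1$, and the S-inequality bounds the conditional probability by $\Psi(\vartheta G)$. The miscoverage is therefore at most
$$\mathbb P\big(\lambda\xi_{(k)}\le(1+\kappa_\delta)|\xi_0|+C\delta\big)+O(\delta).$$
Since $1+\kappa=\lambda/q$, this tends to $\alpha$ as $\delta\downarrow0$. ∎

## 5 Discussion

For convex functionals, valid inference from very few refits needs neither differentiability nor a consistent bootstrap. A uniform integrability condition on the individual integrands is enough, and the critical value is the one for a scalar mean.

*Signed weights.* Negative weights can make an optimization problem harder or unbounded, and our theorems concern its exact value. Proposition 1 shows that such weights cannot be avoided by methods that only evaluate reweightings. For a convex function of a mean vector they cause no difficulty, since they only change the point at which the function is evaluated.

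*Rates.* The proof gives no explicit rate for $\epsilon_n$. It is open whether bounded third standardized moments give order $n^{-1/2}$.

*Student's constant for large $B$.* Theorem 1 requires $t>2\sqrt B$. Some lower bound on $t$ is needed. In the example of Proposition 1(i), the error is $c$ and every $D_b$ equals $c(1-1/\lambda)$. We do not know whether a lower bound independent of $B$ suffices.

## Appendix: Proof of Proposition 2

We split each observation into its conditional mean on a finite partition and a residual. The conditional means give the $W_b$, and the residuals give $A$ and the $A_b^\pm$. This resembles the splitting of a Bernoulli process into a Gaussian part and an $\ell^1$ part (Bednorz and Latała 2014), though we do not use that theorem.

Choose an integer $J$ such that $\chi=1+1/J$ satisfies $(1+\lambda)/(2\chi)\ge\Lambda$, and an integer $L$ with $J/L\le\delta/4$. We then choose, in order, a small tolerance $\theta$, a small accuracy $\varepsilon\le1/2$, and $n_0$. None of these depends on $(P,\mathcal G)$.

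Let $v_*\ge0$ be a $\delta/4$-quantile of $f(Z_0)_+$. Then (a) fails with probability at most $\delta/4$, and
$$\mathbb P(f(Z_0)\le v_*)\ge\delta/4. \tag{11}$$

**Step 1: a partition of bounded size.** Let $Y$ be a generic centered observation, with coordinates $Y^j$ of standard deviation $\sigma_j^0$. Put $\tau_j^0=\sigma_j^0+c_j+v_*$. We claim that, for large $n$, the variables $Y^j/\tau_j^0$ with $\sigma_j^0>0$ have an $\varepsilon/3$-net in $L^2(P)$ whose size is bounded in terms of $\varepsilon$ and $\delta$.

Suppose that $M$ of them are $\varepsilon/3$-separated, along a sequence of problems with $n\to\infty$. By (11), their normalized sums are all at most $1$ with probability at least $\delta/4$. Assumption 1 gives Lindeberg's condition. Along a subsequence, these sums therefore converge to a Gaussian vector $\Gamma$ with variances at most one and pairwise $L^2$ distances at least $\varepsilon/3$. It satisfies $\mathbb P(\max_j\Gamma_j\le1)\ge\delta/4$.

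Sudakov's inequality gives $\mathbb E\max_j\Gamma_j\ge c\varepsilon\sqrt{\log M}$ for a universal $c>0$. Gaussian concentration gives $\mathbb P(\max_j\Gamma_j\le\mathbb E\max_j\Gamma_j-x)\le e^{-x^2/2}$ (see Ledoux and Talagrand 1991; Ledoux 2001). These are incompatible with the preceding bound for large $M$, which proves the claim.

Add $Y^1/\sigma_1^0$ to the net if $\sigma_1^0>0$. By Assumption 1, truncating and rounding approximates each member of the net, within $\varepsilon/3$, by a uniformly bounded function with a bounded number of values. These functions generate a partition with a bounded number of cells. Merge all cells of probability below $p_0$ into the most probable cell. For a small enough fixed $p_0$, this adds at most $\varepsilon/3$ to the approximation error.

We obtain a partition with a bounded number of cells $\Delta$, each of probability at least $p_0$, such that
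$$\mathbb E\,\mathrm{Var}(Y^j\mid\text{cell})\le(\varepsilon\tau_j^0)^2,\qquad\mathbb E\,\mathrm{Var}(Y^1\mid\text{cell})\le(\varepsilon\sigma_1^0)^2. \tag{12}$$
Let $\sigma_j$ be the standard deviation of $\mathbb E(Y^j\mid\text{cell})$. By (12), $\tau_j^0\le2\tau_j$ and $\sigma_1^0\le2\sigma_1$.

**Step 2: the Gaussian part.** Let $\Delta_i$ be the cell of observation $i$, and put
$$\bar Y(\Delta)=\mathbb E(Y\mid\Delta),\qquad Y_i'=Y_i-\bar Y(\Delta_i).$$
Then $Z_b=\bar Z_b+n^{-1/2}\sum_is_{bi}Y_i'$, where
$$\bar Z_b=\sum_\Delta\bar Y(\Delta)\sqrt{P(\Delta)}\,N_{b\Delta},\qquad N_{b\Delta}=\frac{\sum_is_{bi}\,(I(\Delta_i=\Delta)-P(\Delta))}{\sqrt{nP(\Delta)}} .$$
The array $(N_{b\Delta})$ has bounded dimension, and its summands are $O(n^{-1/2})$. Its Prokhorov distance from a centered Gaussian array $(\Gamma_{b\Delta})$ with the same covariance therefore tends to zero uniformly. By Strassen's coupling theorem, we can construct $\Gamma$ from the cell labels and independent randomness so that $|N-\Gamma|\le\theta$ with probability $1-o(1)$.

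Put $W_b=\sum_\Delta\bar Y(\Delta)\sqrt{P(\Delta)}\,\Gamma_{b\Delta}$. Since the Hadamard rows are orthogonal, these vectors are i.i.d., with coordinate standard deviations $\sigma_j$. When the coupling succeeds, Cauchy–Schwarz gives
$$|\bar Z_{bj}-W_{bj}|\le\theta\sigma_j\qquad\text{for all }b,j. \tag{13}$$

**Step 3: an independent core.** Give each index $i$ an independent block label $l_i$, uniform on $\{1,\dots,L\}$. We generate the observations after all the labels. For each group and each cell $\Delta$, take a separate i.i.d. sequence from $P(\cdot\mid\Delta)$. Assign its terms to the indices in that group and cell, serving those with $l_i\ne1$ first. The resulting sample is i.i.d. from $P$ and independent of the block labels.

The *core* consists of the first $\lfloor(1-1/(2L))\,nP(\Delta)/H\rfloor$ terms of each sequence. It is independent of the labels and of $W$. Let $\rho_b^\pm$ be $n^{-1/2}$ times the sum of the core residuals in the groups with sign $\pm1$ in row $b$. The sum $\rho=\rho_b^++\rho_b^-$ does not depend on $b$. Define
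$$A=\chi\rho_+,\qquad A_b^\pm=(1+\lambda)(\rho_b^\pm)_+ .$$
These vectors are independent of $W$, and $(A_b^++A_b^-)/2\ge\Lambda A$.

Let $\Omega$ be the event that all of the following hold:

- the bound (13);
- each cell contains at most $2nP(\Delta)$ observations;
- every observation with $l_i\ne1$ belongs to the core;
- the whole core belongs to the sample.

This event is determined by the labels and $W$. By Step 2 and Chebyshev's inequality, it has probability $1-o(1)$.

**Step 4: residuals can be dropped.** Let $I$ be a set of indices determined by the labels. Let $\mathcal F$ be generated by the labels, $W$ and $(Y_i')_{i\in I}$. Let $x$ be $\mathcal F$-measurable, and let $y=n^{-1/2}\sum_{i\notin I}w_iY_i'$, with $\mathcal F$-measurable weights $|w_i|\le K$. Then, on $\Omega$,
$$\mathbb P\big(f(x+y)<f(x-\theta\tau)\mid\mathcal F\big)\le8K^2\varepsilon^2/\theta^2. \tag{14}$$
Indeed, let $j$ attain the maximum in $f(x-\theta\tau)$. This index is $\mathcal F$-measurable, and the event in (14) implies $y_j<-\theta\tau_j$. Given $\mathcal F$, the variable $y_j$ has mean zero. By (12), its variance is at most $2K^2(\varepsilon\tau_j^0)^2\le8K^2\varepsilon^2\tau_j^2$. Chebyshev's inequality gives (14).

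We use (14) a bounded number of times, with bounded $K$, and disregard its exceptional events for now.

For (c), write
$$Z_0\pm\lambda Z_b=\bar Z_0\pm\lambda\bar Z_b+n^{-1/2}\sum_i(1\pm\lambda s_{bi})Y_i' .$$
Apply (14) twice: once with $I$ empty, and once with $I$ the core of the half with sign $\pm1$. Since $\max(f(x),f(x+z))=f(x+z_+)$, we get
$$f(Z_0\pm\lambda Z_b)\ge f(\bar Z_0\pm\lambda\bar Z_b+A_b^\pm-\theta\tau).$$
Together with (13), this gives (c) when $(\lambda+2)\theta\le\delta$.

For (d), choose $u$ as a function of $W$ to attain the maximum on its right side. Apply (14) with $I$ empty, and then (13). This gives (d) when $(2+\sqrt{3B})\theta\le\delta$.

Property (e) follows from (13), the second bound in (12), and Chebyshev's inequality, outside an event of probability $O(\varepsilon^2/\delta^2)$.

**Step 5: the upper bound (b).** Let $j$ be the least maximizer in $f(Z_0)$, and put $z_l=n^{-1/2}\sum_{i:\,l_i=l}Y_{ij}'$. Dropping block $l$ by (14) gives $f(Z_0)\ge f(Z_0)-z_l-\theta\tau_j$. So $z_l\ge-\theta\tau_j$ for every $l$.

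Given the sample, $z_1,\dots,z_L$ are exchangeable. With probability at least $1-J/L$, at least $J$ of the other $z_l$ are therefore at least $z_1$. On these events,
$$\sum_{l\ge2}z_l\ge Jz_1-L\theta\tau_j,\qquad\text{so}\qquad\sum_{l\ge1}z_l\le\chi\sum_{l\ge2}z_l+L\theta\tau_j .$$
With $\rho'=n^{-1/2}\sum_{i:\,l_i\ne1}Y_i'$, we obtain
$$f(Z_0)\le f(\bar Z_0+\chi\rho'+L\theta\tau)\le f(\bar Z_0+\chi\rho+(L+1)\theta\tau).$$
The second inequality is (14) with $I=\{i:l_i\ne1\}$ and $y=\chi(\rho-\rho')$. By (13), this gives (b) when $(L+2)\theta\le\delta$.

Finally, fix $\theta$ to meet the three stated bounds. Choose $\varepsilon$ so that the exceptional events from (14) and from (e) have total probability at most $\delta/4$. Choose $n_0$ so that Step 1 applies and $\mathbb P(\Omega^c)\le\delta/4$. Property (a) and the exchangeability step each cost at most $\delta/4$. ∎
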